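# iRefit: How Many Phases of Noisy Counts Does Relative Error Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many differentially private mechanisms publish nothing but noisy counts, and use the counts from one *phase* to decide what to measure in the next. Xiao, Bender, Hay, and Gehrke used such feedback to reduce relative errors, and conjectured that it may be necessary. We study how much each phase is worth under their error measure, the average over queries of $|\text{error}|/\max\{\text{true answer},\delta\}$. The goal is to make this a small constant with a small *sanity bound* $\delta$.

We present *iRefit*, a pure $\epsilon$-differentially private algorithm for $n$ records and $\epsilon\le1$. With $r$ phases it achieves $\delta=(\epsilon n)^{1/3^r}/\epsilon$, up to logarithmic factors and a factor $r$, for any workload of counting queries. It outputs a synthetic table in time polynomial in the sizes of the data, workload, and universe. We then give lower bounds, on worst-case workloads, for all mechanisms whose phases add fresh, data-independent, purely private noise to counts. For each fixed $r$, the exponent $1/3^r$ is optimal if $r=1$ or $\epsilon\le n^{-3/4}$. For every $\epsilon\le1$, the exponent is at least $1/5^r$. At constant $\epsilon$, therefore, $\Theta(\log\log n)$ phases are necessary and sufficient for a polylogarithmic sanity bound. For two-way marginals of $d$ attributes with bounded domains, a variant achieves $\delta=\tilde O(d^{5/4}/\epsilon)$ in time polynomial in $d$ and $n$.

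**Categories and Subject Descriptors:** H.2.0 [Database Management]: Security, integrity, and protection

**General Terms:** Algorithms, Security, Theory

**Keywords:** Differential Privacy, Relative Error, Adaptivity

## 1. INTRODUCTION

The simplest way to publish statistics under differential privacy is to compute some counts and add noise to them [7]. A large family of mechanisms does only this, followed by post-processing [11, 16, 17, 18]. The family has a practical advantage, since the data are accessed only through sums, which can be computed by secure aggregation.

Noise that is harmless for a common disease can erase a rare one. Xiao et al. [20] therefore proposed to measure *relative* error, and to let early noisy answers steer later noise. Their *TwoPhase* algorithm steers once, and their *iReduct* algorithm does so many times. They closed by conjecturing that this dependence of one query's noise on the other queries' noisy answers may be unavoidable.

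Their work leaves two questions. The first is how good noisy counts can be. When each record contributes to many queries, the noise in *TwoPhase* and *iReduct* grows with the number of queries. The second is how much feedback is needed. Each phase costs another pass over the data, or another round of communication with the data owners.

**Our Contributions.** We answer both questions for the *overall error* of [20], an average of relative errors with sanity bound $\delta$. Let $N$ be the number of possible records, and let $\epsilon\le1$.

1. *Each phase takes a cube root* (Theorem 1). With $r$ phases, *iRefit* makes the overall error a small constant at $\delta=\tilde O(r(\epsilon n)^{1/3^r}\log N/\epsilon)$, however many queries there are. With $\lceil\log_3\log_2 n\rceil$ phases this is $\tilde O(\log n\log N/\epsilon)$. The output is a synthetic table, so its answers are feasible. The running time is polynomial in $N$, $n$, and the number of queries.

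2. *Feedback is necessary* (Theorem 2). Consider any mechanism whose phases add fresh, data-independent, purely private noise to counts, with arbitrary post-processing. For fixed $r$, some workload forces $\delta\ge(\epsilon n)^{1/3^r-o(1)}/\epsilon$ if $r=1$ or $\epsilon\le n^{-3/4}$. For every $\epsilon$, some workload forces $\delta\ge(\epsilon n)^{1/5^r}/\epsilon$ once $\epsilon n$ is large. This proves the conjecture of [20] for this class. At $\epsilon=1$, the optimal sanity bound without feedback is $n^{1/3\pm o(1)}$ for universes of polynomial size, and reaching a polylogarithmic one takes $\Theta(\log\log n)$ phases.

3. *Marginals in polynomial time* (Theorem 3). For all two-way marginals of $d$ attributes with bounded domains, we achieve $\delta=\tilde O(d^{5/4}/\epsilon)$ in time polynomial in $d$ and $n$. Laplace noise on the cells needs order $d^2/\epsilon$. For large $n$, mechanisms that are optimal for absolute error give $d^{3/2}/\epsilon$ [5, 17].

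The best published relative-error bound that we know for general workloads under pure privacy has a sanity bound growing as $\sqrt n$ [10]. That bound controls every query, whereas ours controls the average.

## 2. PRELIMINARIES

### 2.1 Problem Formulation

A dataset $T$ consists of $n\ge4$ records from a universe $X$ of size $N$. We write $h\in\mathbb R^X$ for its histogram. The size $n$ is public, and two datasets are *neighbors* if they differ in one record. An algorithm is *$\epsilon$-differentially private* if its output laws on any two neighbors are within a factor $e^\epsilon$ on every event.

A workload consists of counting queries $q_1,\dots,q_m:X\to[0,1]$ and public weights $w_i\ge0$ that sum to one. Functions on $X$ are extended linearly to histograms and signed measures. The true answers are $M_i=q_i(h)$. Arithmetic on vectors in $\mathbb R^m$ is coordinatewise, and $\operatorname{avg}(v)=\sum_iw_iv_i$.

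DEFINITION 1 (OVERALL ERROR [20]). *The overall error of answers $y$ with sanity bound $\delta$ is $\operatorname{avg}\big(|y-M|/\max\{M,\delta\}\big)$.*

Running times assume exact sampling from continuous distributions and exact convex optimization. Optimization is used only in post-processing.

### 2.2 Phases

DEFINITION 2 (PHASE). *A phase consists of a map $\phi$ from $X$ to a Euclidean space and a distribution for a noise vector $\eta$. It publishes $\phi(h)+\eta$. The phase is $\epsilon$-private if the laws of $\phi(x)+\eta$ and $\phi(x')+\eta$ are within a factor $e^\epsilon$ for all $x,x'\in X$.*

This condition is equivalent to $\epsilon$-differential privacy of the published vector.

DEFINITION 3 ($r$-PHASE MECHANISM). *An $r$-phase mechanism runs $r$ phases, each with fresh noise. Each phase is chosen as a function of the earlier outputs and of data-independent coins. The answers are an arbitrary function of all outputs and coins.*

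The Laplace, matrix [16], and $K$-norm [11] mechanisms have one phase. *TwoPhase* has two, and *iResamp* [20] has many. The definition excludes the exponential mechanism and sparse vector tests. It also excludes the reuse of earlier noise, as in the *NoiseDown* step of *iReduct*.

### 2.3 Pure Privacy from Nearly Gaussian Noise

The next lemma is an instance of Zou's sparse Laplace smoothing [21]. Appendix A gives a short proof.

LEMMA 1 (SMOOTHED GAUSSIAN NOISE). *Let $\|\phi(x)\|_2\le1$ for all $x$, let $\epsilon,\beta\in(0,1]$, and put*
$$\sigma(\epsilon,\beta)=\big(8+2\sqrt{2\ln(N/\beta)}\big)/\epsilon .$$
*Let $\eta=\sigma G+\sum_x\xi_x\phi(x)$, where $G$ is a standard Gaussian vector and the $\xi_x$ are independent. Each $\xi_x$ is Laplace of scale $\sigma$ with probability $\beta/N$ and zero otherwise. Then the phase is $\epsilon$-private, and $\eta=\sigma G$ with probability at least $1-\beta$.*

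## 3. A FIRST-CUT SOLUTION

Suppose that we already have public estimates $B_i\ge1$ that are rarely much below the true answers. This section shows how to improve them.

### 3.1 Measuring Records by Their Load

The *load* of a record is $t(x)=1/n+\operatorname{avg}(q(x)/B)$. It is large when $x$ contributes to many small counts. Let $\tau(x)$ be the smallest integer power of two that is at least $t(x)$. Since $1/n\le\tau(x)\le2$, there are at most $J=\lfloor\log_2n\rfloor+2$ *load classes*.

We measure every query separately in each class:
$$\phi_B(x)_{\tau,i}=\mathbf 1[\tau(x)=\tau]\,\sqrt{\frac{w_i}{\tau B_i}}\;q_i(x).$$
Since $q_i^2\le q_i$, we have $\|\phi_B(x)\|_2\le1$. Classes with high load receive more noise, but they contain few records. Indeed, if $h'\ge0$ has total $n$ and $\operatorname{avg}(q(h')/B)\le2$, then
$$\sum_xh'(x)\tau(x)\le2(1+2)=6.\tag{1}$$

### 3.2 Fitting a Table

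The fit may use a second positive vector $C$ of estimates, obtained after the measurement was made. Define
$$\langle v,v'\rangle_C=\sum_{\tau,i}\tau\sqrt{B_i/C_i}\;v_{\tau,i}v'_{\tau,i}.$$
Given a noisy vector $Y$, the procedure $\mathit{Fit}(Y,B,C)$ returns a minimizer $\hat h$ of $\|\phi_B(h')-Y\|_C$ over the real histograms $h'\ge0$ of total $n$ that satisfy
$$\operatorname{avg}(q(h')/B)\le2,\qquad \operatorname{avg}(q(h')/C)\le2.$$
If there is no such histogram, it returns the uniform one of total $n$.

LEMMA 2 (ERROR OF THE FIT). *Suppose that $\operatorname{avg}(M/B)\le2$ and $\operatorname{avg}(M/C)\le2$. Let $Y=\phi_B(h)+\sigma G$, with $G$ standard Gaussian and independent of $B,C$. For any $L>0$, with probability at least $1-2Ne^{-L}$, the answers $\hat y=q(\hat h)$ satisfy*
$$\operatorname{avg}\frac{(\hat y-M)^2}{\sqrt{BC}}\le10J\sigma\sqrt L .$$

PROOF. Put $v=\phi_B(\hat h-h)$. The point $\phi_B(\hat h)$ is the projection of $Y$ onto a convex set that contains $\phi_B(h)$. Hence $\|v\|_C^2\le\sigma\langle G,v\rangle_C$.

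Let $t_C(x)=\operatorname{avg}(q(x)/C)$. The variable $\langle G,\phi_B(x)\rangle_C$ is a centered Gaussian of variance $\tau(x)\operatorname{avg}(q(x)^2/C)\le\tau(x)t_C(x)$. With the stated probability, its absolute value is at most $\sqrt{2L\,\tau(x)t_C(x)}$ for every $x$. Cauchy–Schwarz, (1), and the constraint involving $C$ give
$$\|v\|_C^2\le\sigma\sqrt{2L}\sum_x(\hat h+h)(x)\sqrt{\tau(x)t_C(x)}\le\sigma\sqrt{2L}\cdot\sqrt{12\cdot4}\le10\sigma\sqrt L .$$
Let $z_\tau$ be the vector of answers on the restriction of $\hat h-h$ to class $\tau$. Then $\|v\|_C^2=\sum_\tau\operatorname{avg}(z_\tau^2/\sqrt{BC})$. Also $(\hat y-M)^2\le J\sum_\tau z_\tau^2$, which gives the claim. □

### 3.3 Updating the Estimates

Fix a number $\Lambda\ge1$. It will be the bound supplied by Lemma 2.

DEFINITION 4 (ENVELOPE). *A vector $B$ is an $A$-envelope if all $B_i\ge\Lambda$, $\operatorname{avg}(M/B)\le2$, and $\operatorname{avg}\big(B/(M+A)\big)\le6$.*

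LEMMA 3 (REFINEMENT). *Let $B$ be an $A_B$-envelope and $C$ an $A_C$-envelope. Suppose that $A'=\sqrt\Lambda\,(A_BA_C)^{1/4}$ is at most $\min\{A_B,A_C\}$. If $\hat y\ge0$ satisfies $\operatorname{avg}\big((\hat y-M)^2/\sqrt{BC}\big)\le\Lambda$, then*
$$C'=\hat y+\sqrt\Lambda\,(BC)^{1/4}$$
*is an $A'$-envelope, and*
$$\operatorname{avg}\frac{|\hat y-M|}{\sqrt{A'(M+A')}}\le\sqrt6.\tag{2}$$

PROOF. Put $R=\sqrt\Lambda(BC)^{1/4}$ and $z=|\hat y-M|/R$, so that $\operatorname{avg}(z^2)\le1$. We have $C'\ge R\ge\Lambda$. Moreover $M\le\hat y+zR\le(1+z)C'$, so $\operatorname{avg}(M/C')\le2$.

Put
$$\rho=\Big(\frac B{M+A_B}\cdot\frac C{M+A_C}\Big)^{1/4}.$$
Cauchy–Schwarz gives $\operatorname{avg}(\rho^2)\le6$. Since $A'\le A_B$, we have $M+A_B\le(A_B/A')(M+A')$, and likewise for $A_C$. Therefore
$$R\le\rho\sqrt{A'(M+A')}\le\rho\,(M+A').$$
The left side of (2) is thus at most $\operatorname{avg}(z\rho)\le\sqrt6$. Finally, $C'\le M+(1+z)R$ gives
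$$\operatorname{avg}\frac{C'}{M+A'}\le1+\operatorname{avg}((1+z)\rho)\le1+2\sqrt6<6.\qquad\square$$

Taking $C=B$ replaces $A/\Lambda$ by its square root. The next section obtains a cube root from a single phase.

## 4. ITERATIVE REFITTING

### 4.1 Rationale

The vector $B$ must be fixed before a phase begins, but $C$ can be improved afterwards. We therefore publish several independently noised copies of the same measurement in one phase. We fit them one after another, each time using the envelope from the previous fit as $C$. The envelope parameter then approaches the fixed point of $A'=\sqrt\Lambda(A_BA')^{1/4}$, which is $\Lambda(A_B/\Lambda)^{1/3}$.

### 4.2 The *iRefit* Algorithm

Set
$$S=\lceil\log_4\log_2n\rceil,\quad \sigma=\sqrt S\,\sigma\!\left(\tfrac\epsilon r,\tfrac\beta{2r}\right),\quad L=\ln\frac{4rSN}\beta,\quad\Lambda=10J\sigma\sqrt L .$$
Thus $\Lambda=O(rJ\sqrt S\,L/\epsilon)$. Figure 1 gives the algorithm.

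> **Algorithm** *iRefit* $(T,Q,\epsilon,\beta,r)$
> 1. If $n<\Lambda$, return any fixed table of $n$ records. Otherwise set $B=(n,\dots,n)$.
> 2. Repeat Lines 3–7 $r$ times.
> 3. &emsp;Run one phase with the map $(\phi_B,\dots,\phi_B)/\sqrt S$ ($S$ copies), using Lemma 1 with parameters $(\epsilon/r,\beta/2r)$. Multiply the output by $\sqrt S$ to obtain $Y_1,\dots,Y_S$.
> 4. &emsp;Set $C=B$. For $s=1,\dots,S$, perform Lines 5–6.
> 5. &emsp;&emsp;Set $\hat h=\mathit{Fit}(Y_s,B,C)$ and $\hat y=q(\hat h)$.
> 6. &emsp;&emsp;Set $C=\hat y+\sqrt\Lambda(BC)^{1/4}$.
> 7. &emsp;Set $B=C$.
> 8. Draw tables $T^*$ of $n$ independent records from $\hat h/n$ until $\operatorname{avg}\big((q(T^*)-\hat y)^2/B\big)\le2$. Return $T^*$.

**Figure 1: The *iRefit* Algorithm**

THEOREM 1 (PRIVACY AND ERROR OF *iRefit*). *Let $\epsilon,\beta\in(0,1]$, $r\ge1$, and*
$$A=2\Lambda\,(1+n/\Lambda)^{1/3^r}.$$
*For every workload, iRefit is an $\epsilon$-differentially private $r$-phase mechanism with expected running time polynomial in $N,m,n,r$. On every dataset, with probability at least $1-\beta$, the answers $q(T^*)$ have overall error at most $9\sqrt{A/\delta}$ for all $\delta\ge A$.*

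PROOF. Each phase is $(\epsilon/r)$-private, so privacy follows by composition. Each fit is a convex quadratic program. In Line 8, $q_i(T^*)$ has mean $\hat y_i$ and variance at most $\hat y_i\le B_i$. Each attempt therefore succeeds with probability at least $1/2$.

If $n<\Lambda$, all absolute errors are below $A$ and the claim holds. Assume that $n\ge\Lambda$. Except with probability $\beta/2$, the run agrees with one in which $Y_s=\phi_B(h)+\sigma G_s$ for independent standard Gaussians $G_s$. We analyze that run. The vectors $B,C$ used with $Y_s$ do not depend on $G_s$. Hence, as long as they are envelopes, Lemma 2 supplies the error hypothesis of Lemma 3 in all $rS$ fits, except with total probability $\beta/2$.

Initially $B$ is an $n$-envelope. Suppose that a phase starts with a $\Lambda a$-envelope, where $1\le a\le n$. By Lemma 3 and induction, after $s$ fits $C$ is a $\Lambda a^{c_s}$-envelope, where $c_0=1$ and $c_{s+1}=(1+c_s)/4$. The sequence $c_s=\frac13+\frac23 4^{-s}$ decreases, so the condition on $A'$ always holds.

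Since $4^S\ge\log_2n$, the phase ends with
$$a^{c_S}\le2^{2/3}a^{1/3}=2(a/2)^{1/3}.$$
After $r$ phases the envelope parameter is at most $2\Lambda(n/\Lambda)^{1/3^r}\le A$. So the final $B$ is an $A$-envelope, and (2) holds with $A$ in place of $A'$.

By Line 8 and Cauchy–Schwarz, $\operatorname{avg}\big(|q(T^*)-\hat y|/\sqrt{M+A}\big)\le\sqrt{2\cdot6}$. Adding (2) and using $A\ge1$ gives
$$\operatorname{avg}\frac{|q(T^*)-M|}{\sqrt{A(M+A)}}\le6.$$
For $\delta\ge A$ we have $\sqrt{A(M+A)}\le\sqrt{2A/\delta}\,\max\{M,\delta\}$. The overall error is therefore at most $6\sqrt{2A/\delta}\le9\sqrt{A/\delta}$. □

## 5. LOWER BOUNDS ON THE NUMBER OF PHASES

The following theorem allows *each* phase to spend the whole privacy budget.

THEOREM 2 (NECESSITY OF FEEDBACK). *Let $\epsilon\in(0,1]$ and $r\ge1$. Choose $g$ in either of two ways:*

*(a) $g=3+\kappa$ with $\kappa\in(0,1]$, provided that $r=1$ or $\epsilon\le n^{-3/4}$;*

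*(b) $g=5$, with no further restriction.*

*There is a constant $K$, depending only on $g$, with the following property. If $a=(\epsilon n)^{1/g^r}\ge K^r$, then there is a workload of at most $\epsilon n$ equally weighted Boolean queries, on a universe of size at most $(\epsilon n)^2$, such that every $r$-phase mechanism with $\epsilon$-private phases fails on some dataset of $n$ records. Specifically, with probability at least $1/4$, its overall error with sanity bound $\delta=a/\epsilon$ is at least $0.08$.*

COROLLARY 1 (NUMBER OF PHASES). *Fix $\epsilon\in(0,1]$. Among $\epsilon$-differentially private mechanisms with $\epsilon$-private phases, $\Theta(\log\log n)$ phases are necessary and sufficient to achieve overall error $0.05$ with probability $0.9$ and $\delta=\operatorname{polylog}(nN)/\epsilon$ on all workloads. If instead $\epsilon=n^{-3/4}$, the number of phases is $(1+o(1))\log_3\log n$.*

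PROOF. Sufficiency is Theorem 1 with $r=\lceil\log_3\log_2n\rceil$. For necessity, suppose that $g^r\le(\log n)^{1-c}$ for a constant $c>0$. Then $a\ge\exp(\Omega(\log^cn))$, which exceeds both $K^r$ and every polylogarithm of $nN$. Apply case (b) for fixed $\epsilon$, and case (a) with arbitrarily small $\kappa$ for $\epsilon=n^{-3/4}$. □

### 5.1 Rationale

The hard population is a tree of subpopulations. A record carries its subpopulation's *address* $e$, masked as $z+e$ by a secret pad $z$. It also carries a word whose parity, under a key determined by $e$, says whether the rest of the record is genuine or a decoy. Genuine records and decoys together have a public distribution.

A phase that does not know $z$ must spread its budget over all possible keys. With about $s^2$ addresses, it cannot look inside a subpopulation of about $s/\epsilon$ records. Each level of the tree thus turns $s$ into $s^3$ and costs one phase.

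### 5.2 The Hard Workload

A query must be able to isolate one address without knowing the pad. We use spheres of lattice points, following Behrend [3] and Alon, Moitra, and Sudakov [1].

LEMMA 4 (HIDDEN ADDRESSES). *Fix $\gamma\in(0,1/10]$. For every sufficiently large real $H$, there are finite sets $E,Z,U$ of integer vectors with $Z+E\subseteq U$, and relations "$u$ covers $e$" and "$e$ is live for $z$", such that:*

1. *$|U|\le H$ and $|E|,|Z|\ge H^{1-\gamma}$;*
2. *each $e\in E$ is live for all but an $O_\gamma(1/\log H)$ fraction of $z\in Z$;*
3. *if $e$ is live for $z$ and $e'\in E$, then $z+e'$ covers $e$ exactly when $e'=e$.*

PROOF. Let $\gamma'=\gamma/3$ and fix an integer $c$ with $c^{\gamma'}\ge6$. Let $k$ be the largest integer with $(3c)^k\le H$. Set $Z=\{-c,\dots,c\}^k$ and $U=\{1-c,\dots,2c\}^k$.

Greedily choose a code in $\{1,\dots,c\}^k$ with Hamming distance at least $\gamma'k$ and size at least $c^k/(2^kc^{\gamma'k})$. Let $E$ consist of the codewords with the most frequent squared norm $R$. For large $H$,
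$$|Z|\ge|E|\ge\frac{(3c)^k}{6^kc^{\gamma'k}\,kc^2}\ge\frac{H^{1-2\gamma'}}{3kc^3}\ge H^{1-\gamma}.$$

Call $e$ live for $z$ if $|\langle z,e\rangle|<\gamma'k/4$. For uniform $z$ we have $\mathbb E\langle z,e\rangle^2\le kc^4$, so Chebyshev's inequality gives Property 2.

Say that $u$ covers $e$ if $\langle u,e\rangle-R>-\gamma'k/4$. Property 3 follows from
$$\langle z+e',e\rangle-R=\langle z,e\rangle-\tfrac12\|e-e'\|_2^2$$
and from $\|e-e'\|_2^2\ge\gamma'k$ for $e'\ne e$. □

Let $W$ be a vector space over $\mathbb F_2$ with $|E|<|W|\le2|E|$, and let $\omega$ be its uniform distribution. Assign distinct nontrivial characters $\chi_e:W\to\{\pm1\}$ to the addresses. For any $F:U\times W\to[-1,1]$ and independent uniform $z,e$, Parseval's identity gives
$$\mathbb E_{z,e}\Big(\mathbb E_{v\sim\omega}\,\chi_e(v)F(z+e,v)\Big)^2\le\frac1{|Z||E|}\sum_{u\in U}\sum_{e\in E}\Big(\mathbb E_{v}\,\chi_e(v)F(u,v)\Big)^2\le H^{2\gamma-1}.\tag{3}$$

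**Parameters.** Take $\gamma=\kappa/20$ in case (a) and $\gamma=1/100$ in case (b). Put
$$b=\frac{g-1}{1+\gamma},\qquad a_\ell=a^{g^{\ell-1}},\qquad H_\ell=a_\ell^{\,b}.$$
For $\ell=1,\dots,r$, use the construction above with $H_\ell$, and mark its objects with the subscript $\ell$. Put $D_0=2$ and $D_\ell=2H_\ell^\gamma$. We take $K$ large enough whenever needed. In particular, $D_{\ell-1}\le H_\ell^\gamma$.

**Records and queries.** Let $X_0=\{0,1\}$ and $X_\ell=U_\ell\times W_\ell\times X_{\ell-1}$. Let $V_\ell$ be the uniform distribution on $X_\ell$. The universe is $X=X_r\cup\{\bot\}$.

There is one query for each path $(e_r,\dots,e_1)\in E_r\times\dots\times E_1$. It accepts $(u_r,v_r,\dots,u_1,v_1,x_0)$ if $x_0=1$ and, for every $\ell$, $u_\ell$ covers $e_\ell$ and $\chi_{e_\ell}(v_\ell)=1$. No query accepts $\bot$.

Since $b\le g-1$, we have $\prod_\ell H_\ell\le\epsilon n/a$. Hence $m\le\epsilon n$ and
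$$N\le1+2^{r+1}(\epsilon n/a)^2\le(\epsilon n)^2/a.\tag{4}$$

**Populations.** A secret of height 0 is a bit, and its distribution is the point mass on that bit. A secret of height $\ell$ is $\theta=(z,(\theta_e)_{e\in E_\ell})$, where $z\in Z_\ell$ and each $\theta_e$ has height $\ell-1$. Writing $\mathbf 1_u$ for the point mass at $u$, define
$$P_\theta=\frac1{|E_\ell|}\sum_{e\in E_\ell}\mathbf 1_{z+e}\otimes\Big[(1-\chi_e)\,\omega_\ell\otimes V_{\ell-1}+\frac2{D_{\ell-1}}\,\chi_e\,\omega_\ell\otimes P_{\theta_e}\Big].\tag{5}$$
Suppose that $P_{\theta_e}\le D_{\ell-1}V_{\ell-1}$. Then the bracket has total mass one and lies between $0$ and $2\,\omega_\ell\otimes V_{\ell-1}$. By induction, $P_\theta$ is a probability distribution with $P_\theta\le D_\ell V_\ell$.

Put $s_0=a$ and $s_\ell=s_{\ell-1}|E_\ell|D_{\ell-1}$. Induction gives $s_{\ell-1}\le a_\ell$, and in particular $s_r\le\epsilon n$. For a secret $\theta$ of height $r$, the population is
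$$P=\frac{s_r}{\epsilon n}P_\theta+\Big(1-\frac{s_r}{\epsilon n}\Big)\mathbf 1_\bot .$$

Call a path *live* if each of its addresses is live for the pad at the corresponding node. By Lemma 4 and (5), each level of a live path multiplies the acceptance probability by $1/(|E_\ell|D_{\ell-1})$. The query $q$ of a live path therefore satisfies
$$n\,q(P)=\delta\cdot(\text{the bit at its leaf}),\qquad\delta=a/\epsilon.\tag{6}$$

### 5.3 Erasing a Subtree

Choose all pads and leaf bits independently and uniformly. Independently choose a uniform *target* path $(e_r,\dots,e_1)$. Let $z_r,\dots,z_1$ be the pads along it, and put $u_\ell=z_\ell+e_\ell$ and $\mathbf u=(u_r,\dots,u_1)$.

For $1\le\ell\le r$, define $P^{[\ell]}$ as follows. At the target's node of height $\ell$, replace $P_{\theta_{e_\ell}}$ in (5) by $V_{\ell-1}$. Put $P^{[0]}=P$. None of $P^{[1]},\dots,P^{[r]}$ depends on the target's leaf bit.

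Fix $\ell$ and write $j=r+1-\ell$. For $\ell'\le\ell$, unrolling (5) gives
$$P^{[\ell']}-P^{[\ell]}=\frac{2^js_{\ell-1}}{\epsilon n}\,\nu,\qquad\nu=\bigotimes_{i=r}^{\ell}\big(\mathbf 1_{u_i}\otimes\chi_{e_i}\omega_i\big)\otimes(R-V_{\ell-1}).\tag{7}$$
Here $R\le D_{\ell-1}V_{\ell-1}$ is the probability distribution that $P^{[\ell']}$ attaches below $e_\ell$. Note that $\nu$ has total mass zero.

The *upper data* at level $\ell$ consist of $e_r,\dots,e_{\ell+1}$ and all pads and bits outside the subtree rooted at the target's node of height $\ell$. They determine $P^{[i]}$ for every $i>\ell$. The *lower data* consist of $\theta_{e_\ell}$ and $e_{\ell-1},\dots,e_1$. They determine $R$. The upper data, the lower data, and the pair $(z_\ell,e_\ell)$ are independent.

LEMMA 5 (UNKNOWN KEY). *Let $F:X\to[-1,1]$ be determined by the upper data at level $\ell$, by $\mathbf u$, and by independent randomness. Then $\mathbb E\,\nu(F)^2\le4H_\ell^{2\gamma-1}$.*

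PROOF. Fix the upper data, the lower data, and the independent randomness. This fixes every $u_i$ with $i\ne\ell$. Integrating out all coordinates except $v_\ell$ gives
$$\nu(F)=\mathbb E_v\,\chi_{e_\ell}(v)\,\tilde F(z_\ell+e_\ell,v)$$
for a fixed function $\tilde F$. Since $\|R-V_{\ell-1}\|_1\le2$, we have $|\tilde F|\le2$. Apply (3). □

### 5.4 Proof of Theorem 2

In case (b), and in case (a) with $r=1$, let $T$ consist of $n$ independent draws from $P$. In the remaining case, obtain $T$ by rounding each entry of $nP$ up or down while keeping the total equal to $n$.

We will prove the following statement.

> **(★)** The transcript on $T$ is, in expectation over the secret and target, within total variation distance $0.02$ of a transcript that does not depend on the target's leaf bit.

**(★) implies the theorem.** The target fails to be live with probability $O_\gamma(\sum_\ell1/\log H_\ell)\le0.01$. Suppose that it is live. If its bit is 0, its true answer is 0 by (6). If its bit is 1, its true answer is at least $0.9\delta$, except with probability $0.01$. For sampled $T$ this follows from Chebyshev's inequality. For rounded $T$ it follows from $N\le(\epsilon n)^2\le1/\epsilon\le\delta/10$.

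Guess that the bit is 1 when the mechanism's answer to the target is at least $\delta/2$. By (★), the guess is wrong with probability at least $0.48$. Outside the exceptions above, a wrong guess means a relative error of at least $0.4$.

The target is uniform and independent of $T$ and the transcript. So on some dataset, the expected fraction of queries with relative error at least $0.4$ is at least $0.4$. That fraction is then at least $0.2$ with probability at least $1/4$, which gives overall error at least $0.08$.

**Notation for both cases.** Subtracting a constant vector, we may assume that $\phi(\bot)=0$ in every phase. Let $f_x$ be the density of the law of $\phi(x)+\eta$ with respect to the law of $\eta$. In a $\lambda$-private phase, $e^{-\lambda}\le f_x\le e^\lambda$ and $\mathbb Ef_x(\eta)=1$.

**Proof of (★) in case (a).** We first pass to the process in which each phase uses a fresh sample of size $n$ from $P$. For $r=1$ this is the process itself.

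Otherwise, the histogram of a fresh sample is at expected $\ell_1$ distance at most $\sqrt{Nn}$ from $nP$. It therefore differs from $T$ in at most $(N+\sqrt{Nn})/2\le\sqrt{Nn}$ records in expectation. Changing one record changes a phase's output by at most $\epsilon$ in total variation. By (4) and $\epsilon\le n^{-3/4}$, the total cost is at most
$$r\epsilon\sqrt{Nn}\le r/\sqrt a\le0.01.$$

Next, for $j=1,\dots,r$ in order, switch phase $j$ from $P$ to $P^{[\ell]}$, where $\ell=r+1-j$. At that point the earlier phases use $P^{[r]},\dots,P^{[\ell+1]}$. The choice of phase $j$ thus depends only on the upper data and independent randomness.

Switch the $n$ sampled records one at a time. Adding the other records to $\phi(x)+\eta$ is post-processing. By (7), each switch costs at most
$$\frac{2^{j-1}s_{\ell-1}}{\epsilon n}\;\mathbb E\,\big|\nu\big(x\mapsto f_x(\eta)-1\big)\big| .$$
Since $|f_x-1|\le2\epsilon$, Lemma 5 bounds the cost of all $n$ switches by
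$$2^{j+1}s_{\ell-1}H_\ell^{\gamma-1/2}\le2^{r+1}a_\ell^{\,1-b(1/2-\gamma)}\le2^{r+1}a^{-\kappa/4}.$$
The last step uses $b(1/2-\gamma)\ge(1+\kappa/2)(1-3\gamma)\ge1+\kappa/4$. Summed over $j$, the cost is at most $0.01$. In the final process no phase depends on the target's bit, which proves (★).

**Proof of (★) in case (b).** Now all phases reuse one sample, and the earlier outputs are correlated with its individual records. We handle this by an induction over mechanisms with tilted noise.

Fix $\ell$, and let $j=r+1-\ell$ and $\lambda=5^{\ell-1}\epsilon$. Consider any $j$-phase mechanism with $\lambda$-private phases. Its description may depend on $\mathbf u$ and on independent coins. Consider also any table whose $n$ positions are independent given the secret and target. Each position has a type fixed in advance: it equals $\bot$, or it is drawn from $P^{[\ell']}$ for some $\ell'\le\ell$.

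Compare the transcript on this table with the transcript obtained when every position not fixed to $\bot$ is drawn from $P^{[\ell]}$. Take their total variation distance given the secret, target, and coins, and then its expectation. Let $\Delta_\ell$ be the supremum of this quantity over all such mechanisms and types. Put $\Delta_{r+1}=0$. We show by downward induction that
$$\Delta_\ell\le a_\ell^{-4/5}.\tag{8}$$
The case $\ell=1$ gives (★).

*One position.* Change the positions one at a time. For one step, let $T_0$ be the current table with that position set to $\bot$. Run the mechanism on $T_0$, with noises $\eta_1,\dots,\eta_j$, and put
$$f(x)=\prod_{i\le j}f_{i,x}(\eta_i),$$
where $f_{i,x}$ is the density defined above for phase $i$. Replacing $\bot$ by $x$ reweights the joint law of the other records and the transcript by $f(x)$. By (7), the step costs at most
$$\frac{2^{j-1}s_{\ell-1}}{\epsilon n}\sqrt{\mathbb E\,\nu(f)^2}.\tag{9}$$
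Put $t=e^{j\lambda}-1$, so that $|f-1|\le t$.

Suppose first that we replace $T_0$ by the table $T_0'$ whose positions not fixed to $\bot$ are drawn from $P^{[\ell+1]}$. Then Lemma 5 applies to $(f-1)/t$ and gives $\mathbb E\,\nu(f)^2\le4t^2H_\ell^{2\gamma-1}$. If $j=1$, the function $f$ does not depend on the table, and this bound holds directly. For $j>1$, it remains to bound the effect of the replacement.

*Tilting.* Given the secret, target, and coins,
$$\mathbb E\,\nu(f)^2=\sum_{x,x'}\nu(x)\nu(x')\,\Psi_{x,x'},\qquad\Psi_{x,x'}=\mathbb E[f(x)f(x')].$$
For fixed $x,x'$, define a new mechanism by reweighting the noise of phase $i$ with the density $f_{i,x}f_{i,x'}/m_i$, where $m_i=\mathbb E_{\eta_i}[f_{i,x}f_{i,x'}]$. The reweighting factor varies by at most $e^{4\lambda}$, so the new phases are $5\lambda$-private.

The number $m_i$ depends only on the first $i-1$ outputs, and $\Psi_{x,x'}$ is the expectation of $\prod_im_i$ under the new mechanism. Moreover,
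$$|m_i-1|=\big|\mathbb E(f_{i,x}-1)(f_{i,x'}-1)\big|\le(e^\lambda-1)^2,$$
and hence
$$\Big|\prod_im_i-1\Big|\le\big(1+(e^\lambda-1)^2\big)^j-1\le t^2 .$$
Replacing $T_0$ by $T_0'$ therefore changes $\Psi_{x,x'}$ by at most $2t^2$ times the distance between the two transcripts of the first $j-1$ new phases.

By (7), $|\nu|\le D_{\ell-1}\mu$, where $\mu=\bigotimes_{i=r}^\ell(\mathbf 1_{u_i}\otimes\omega_i)\otimes V_{\ell-1}$ is a probability distribution determined by $\mathbf u$. Draw $x,x'$ independently from $\mu$. The first $j-1$ new phases then form a mechanism of the kind allowed in the definition of $\Delta_{\ell+1}$, and $T_0$ has allowed types. Consequently,
$$\mathbb E\,\nu(f)^2\le t^2\big(4H_\ell^{2\gamma-1}+2D_{\ell-1}^2\Delta_{\ell+1}\big).$$

*Closing the induction.* Summing (9) over the positions gives
$$\Delta_\ell\le2^{j-1}s_{\ell-1}\,\frac t\epsilon\,\sqrt{4H_\ell^{2\gamma-1}+2D_{\ell-1}^2\Delta_{\ell+1}} .$$
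By convexity, $t/\epsilon\le e^{j5^{\ell-1}}$. Thus $2^jt/\epsilon\le a_\ell^{0.01}$ when $K\ge6^{100}$. With $\gamma=0.01$ and $b=4/1.01$, we also have
$$s_{\ell-1}\le a_\ell,\qquad H_\ell^{2\gamma-1}\le a_\ell^{-3.88},\qquad D_{\ell-1}^2\le a_\ell^{0.08},\qquad\Delta_{\ell+1}\le a_\ell^{-4}.$$
Hence $\Delta_\ell\le2a_\ell^{1.01-1.94}\le a_\ell^{-4/5}$. This proves (8) and the theorem. □

The argument for case (a) also shows that $g=3+\kappa$ is valid for every $\epsilon\le1$ when each phase surveys a fresh sample of the population and error is measured against $n\,q(P)$.

## 6. CASE STUDY: PRIVATE MARGINALS

### 6.1 Motivation

Suppose that records have $d$ attributes whose domain sizes sum to $p$. Let $\psi(x)\in\{0,1\}^p$ indicate the attribute values of $x$. The cells of the two-way marginals are the queries $q_i=\psi_{a_i}\psi_{b_i}$, for distinct pairs $(a_i,b_i)$.

For bounded domains, Theorem 1 gives $\delta=\tilde O(d/\epsilon)$, but its fit takes time exponential in $d$. We replace the fit by the semidefinite relaxation of Dwork, Nikolov, and Talwar [8], applied separately in each load class. Here $\tilde O$ hides logarithmic factors in $n$ and $1/\beta$.

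### 6.2 Instantiation of *iRefit*

THEOREM 3 (MARGINALS). *Let $\epsilon,\beta\in(0,1]$. For two-way marginals with arbitrary cell weights, there is an $\epsilon$-differentially private mechanism with $r=\lceil\log_2\log_2n\rceil$ phases and expected time polynomial in $p$ and $n$. With probability at least $1-\beta$, its overall error is at most $4\sqrt{A/\delta}$ for all $\delta\ge A$, where*
$$A=\tilde O\big(p^{3/4}\sqrt{\log N}/\epsilon\big).$$
*For bounded domains, $A=\tilde O(d^{5/4}/\epsilon)$. The output is a list of nonnegative answers, which need not be feasible.*

PROOF. Set
$$\sigma=\sigma\!\left(\tfrac\epsilon r,\tfrac\beta{2r}\right),\quad L=\ln\frac{4rJ}\beta,\quad p_0=p+L,\quad\Lambda=10J^{3/2}\sigma p_0^{3/4},\quad A=2\Lambda .$$
If $n<\Lambda$, answer zero. Otherwise start with $B=(n,\dots,n)$. In each phase, measure $\phi_B$ once using Lemma 1. The nonzero $\xi_x$ can be generated by drawing their binomial number, whose mean is below one, and then their uniformly random positions.

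For each class $\tau$, let $\mathcal K_\tau$ be the set of positive semidefinite $p\times p$ matrices with entries in $[0,6/\tau]$. Project the noisy block of class $\tau$, in Euclidean norm, onto the image of $\mathcal K_\tau$ under
$$\Gamma\mapsto\big(\sqrt{w_i/(\tau B_i)}\;\Gamma_{a_ib_i}\big)_i,$$
obtaining a matrix $\hat\Gamma^\tau$. Put $\hat y_i=\sum_\tau\hat\Gamma^\tau_{a_ib_i}$, and update $B$ to $\hat y+\sqrt{\Lambda B}$. After the last phase, output $\hat y$. Privacy and the running time are immediate.

As before, we may assume that the noise is $\sigma G$, at a cost of $\beta/2$ in probability. Suppose that $B$ is an envelope. By (1), the true matrix $\Gamma^\tau=\sum_{x\in T:\tau(x)=\tau}\psi(x)\psi(x)^{\mathsf T}$ lies in $\mathcal K_\tau$. Let $v$ be the image of $\hat\Gamma^\tau-\Gamma^\tau$, and put
$$\mathcal E_\tau=\sum_i\frac{w_i}{B_i}\big(\hat\Gamma^\tau-\Gamma^\tau\big)_{a_ib_i}^2=\tau\|v\|_2^2 .$$
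The projection satisfies $\|v\|_2^2\le\sigma\langle G_\tau,v\rangle$.

Let $\Phi$ be the matrix with entries $\Phi_{a_ib_i}=G_{\tau,i}\sqrt{w_i/(\tau B_i)}$ and zeros elsewhere. For sign vectors $s,s'$, the variable $s^{\mathsf T}\Phi s'$ is a centered Gaussian of variance at most $1/(\tau\Lambda)$. Gaussian concentration and a union bound show that, with probability at least $1-2e^{-L}$,
$$\|G_\tau\|_2^2\le3p_0^2,\qquad\max_{s,s'\in\{\pm1\}^p}s^{\mathsf T}\Phi s'\le2\sqrt{p_0/(\tau\Lambda)} .$$
These events hold in all phases and classes except with probability $\beta/2$.

Grothendieck's inequality states that $|\langle\Phi,\Gamma\rangle|\le2c\max_{s,s'}s^{\mathsf T}\Phi s'$ for every positive semidefinite $\Gamma$ with diagonal at most $c$. Using Cauchy–Schwarz for the first bound below and this inequality for the second, we obtain
$$\mathcal E_\tau\le3\tau\sigma^2p_0^2,\qquad\mathcal E_\tau\le48\sigma\sqrt{p_0/(\tau\Lambda)} .$$
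Their geometric mean with weights $1/3$ and $2/3$ eliminates $\tau$, and gives $\mathcal E_\tau\le20(\sigma^4p_0^3/\Lambda)^{1/3}$. Therefore
$$\operatorname{avg}\frac{(\hat y-M)^2}B\le J\sum_\tau\mathcal E_\tau\le20J^2(\sigma^4p_0^3/\Lambda)^{1/3}\le\Lambda .$$

By Lemma 3 with $C=B$, each phase turns a $\Lambda a$-envelope into a $\Lambda\sqrt a$-envelope. After $r$ phases the parameter is at most $2\Lambda$. Equation (2) then bounds the overall error by $\sqrt{12A/\delta}\le4\sqrt{A/\delta}$. □

## 7. RELATED WORK

Xiao et al. [20] introduced the error measure and the feedback question studied here. Their noise reduction technique was developed further by Koufogiannis et al. [15] and Andersson et al. [2]. That line of work avoids paying repeatedly for the same measurement. Our gains come from changing the measurement between phases.

The closest general result is PREM, by Ghazi et al. [10]. It guarantees relative error on every query, with a polylogarithmic additive term under approximate privacy and a term growing as $\sqrt n$ under pure privacy. It relies on private threshold tests, so our lower bounds do not apply to it. Theorem 1 has a weaker, averaged guarantee, but it uses only noisy counts and has polylogarithmic dependence on $n$ under pure privacy once there are enough phases.

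For absolute error under pure privacy, the square-root rate was obtained by Nikolov [17] in root mean square, and by Fitzsimons [9] and Zou [21] in the maximum norm. Our fit is a weighted version of the projection mechanism [18], and Lemma 1 is due in substance to Zou. The new elements of the upper bound are the load classes, the envelope invariant, and the refitting that yields the cube root. For two-way marginals, the optimal root mean square error is of order $\min\{d^{3/2}/\epsilon,\sqrt{dn/\epsilon}\}$ and is attainable in polynomial time [5, 17]. Feasible synthetic marginals are cryptographically hard to generate with small maximum error [19].

Our hard instance combines the masked parities of Kasiviswanathan et al. [14] with the geometric constructions of [1, 3]. Its tree structure resembles the pointer-chasing problems used to separate levels of interaction in local privacy [12, 13]. The record-by-record hybrid follows Cheu and Ullman [6]. Some restriction on the model is essential. In the shuffle model, participants who keep private state can perform general secure computation in two rounds [4].

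## 8. CONCLUSIONS

Noisy counts alone can give small overall relative error on every counting workload with a polylogarithmic sanity bound. In the worst case they need feedback to do so, and at constant $\epsilon$ they need $\Theta(\log\log n)$ phases of it. For $r=1$, and for each fixed $r$ when $\epsilon\le n^{-3/4}$, the optimal exponent of $\epsilon n$ is exactly $1/3^r$.

Three gaps remain. For constant $\epsilon$ and $r\ge2$ phases on one fixed dataset, we have only placed the exponent between $1/5^r$ and $1/3^r$. Our lower bounds do not cover mechanisms that reuse noise across phases. Finally, for marginals we do not know whether polynomial time allows the sanity bound to drop from $\tilde O(d^{5/4}/\epsilon)$ to $\tilde O(d/\epsilon)$.

## APPENDIX

## A. PROOF OF LEMMA 1

A union bound shows that all $\xi_x$ vanish with probability at least $1-\beta$. For privacy, it suffices to show that the laws of $\eta$ and $\eta+\phi(x)$ are within a factor $e^{\epsilon/2}$ for each $x$.

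The matrix $I-\phi(x)\phi(x)^{\mathsf T}$ is positive semidefinite. We can therefore write
$$\eta=(\sigma G_0+\xi_x)\,\phi(x)+\eta',$$
where $G_0$ is a standard normal variable and $G_0,\xi_x,\eta'$ are independent. Put $\rho=\beta/N$ and $t_0=4+\sqrt{2\ln(1/\rho)}$, so that $t_0/\sigma=\epsilon/2$. It suffices to show that the density $f$ of $G_0+\xi_x/\sigma$ satisfies $|f'|\le t_0f$.

Write $f=(1-\rho)f_0+\rho f_1$, where $f_0$ is the standard normal density and $f_1$ is its convolution with the standard Laplace density. Then $|f_0'(t)|=|t|f_0(t)$ and $|f_1'|\le f_1$. This proves the claim for $|t|\le t_0$.

For $|t|>t_0$ we have $t^2/2-2|t|\ge\ln(1/\rho)$. Jensen's inequality gives $f_1(t)\ge\frac12e^{-|t|-\mathbb E|G_0|}\ge\frac15e^{-|t|}$. Using $2|t|\le e^{|t|}$, we obtain
$$|t|f_0(t)\le\tfrac15e^{|t|-t^2/2}\le\tfrac15\rho\,e^{-|t|}\le\rho f_1(t).$$
Hence $|f'(t)|\le2\rho f_1(t)\le t_0f(t)$. □
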